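# The effect of oversampling on two-level overlapping preconditioners with communication-free coarse spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye, Fu, Chung and Huang precondition Darcy flow with local solvers of overlap $\delta$ and a coarse space of $L$ eigenvectors per coarse element, computed without communication. We determine what the overlap can achieve in such a method, on uniform Cartesian meshes in dimension $d=2,3$ with $h\le\delta\le H/4$. For a homogeneous medium and sufficiently many subdomains, the condition number has the exact order $H/h$, $H/(h\delta)^{1/2}$, $H/(h\delta^2)^{1/3}$ or $1+H/(\delta L^{1/d})$, according to the value of $L$. This gain is unstable. For every fixed $L$, a medium of contrast arbitrarily close to one gives the order $H/h$ for all these overlaps, once $H/h$ and the number of subdomains are large. We then consider all constructions in which each coarse element produces $L$ basis functions from the permeability on itself and on $g\le\delta/h$ surrounding layers. Over the media whose scaled $(L+1)$-th local eigenvalues are at least $1/\epsilon$, with $\epsilon\ge C(H/h)^2$, the best worst-case condition number has the exact order $\epsilon/(g+1)^2$. This holds for $L\le c(H/h)^{d-1}$ if the basis functions are supported where the permeability is read, and for a smaller range of $L$ with arbitrary supports. In these ranges, the bound $O(\epsilon)$ of Ye et al. is therefore optimal among communication-free constructions.

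**Key words.** preconditioner, domain decomposition, Darcy flow, spectral coarse space, lower bound

**MSC codes.** 65N55, 65F08, 65F10

## 1. Introduction

Simulations of subsurface flow require many solutions of large pressure systems with strongly varying coefficients, and two-level overlapping Schwarz methods are a standard tool for them. Let $h$ be the mesh size, $H$ the subdomain size and $\delta$ the overlap. For the Laplacian and a conforming coarse space, the condition number is $O(1+H/\delta)$ [6], and this is sharp for small overlap [2]. For high-contrast media, robustness is obtained from eigenproblems on overlapping patches [8, 15].

Ye, Fu, Chung and Huang [19] keep the overlap in the local solvers but pose the eigenproblems on disjoint coarse elements, so that the coarse basis needs no communication. They prove a bound $O(1+\epsilon)$ when all discarded eigenvalues are at least $1/\epsilon$. They note that this bound does not involve the overlap, although their iteration counts decrease as the overlap grows. This suggests a question: *can a coarse space built without communication make use of the overlap at all?*

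The related analyses that we know give upper bounds. For aggregation with one function per aggregate, the bounds involve the overlap of the basis functions as well as that of the subdomains [12, 13, 14]. The order $H/h$ is familiar for discontinuous coarse spaces [7]. Krzysik, Southworth and Al Daas [10] treat spectral spaces on disjoint aggregates with overlapping smoothers, and their bounds are proportional to the eigenvalue cutoff. Xie, Chung and Fu [17] obtain condition numbers close to one by computing both the coarse basis and the local corrections on several layers of coarse elements.

In this paper, we answer the question by matching upper and lower bounds, for uniform Cartesian meshes with $H/h\ge20$ and $h\le\delta\le H/4$. There are three results.

First, we find the exact order of the condition number of the method of [19] in a homogeneous medium (Theorem 4.6). The same $L$ eigenvectors are used on every coarse element, and the lower bounds in the first three rows require sufficiently many subdomains.

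| $L$ for $d=2$ | $L$ for $d=3$ | Order of the condition number |
|---|---|---|
| $1,2$ | $1,2,3$ | $H/h$ |
| $3$ | $4,5,6$ | $H/(h^{1/2}\delta^{1/2})$ |
| none | $7$ | $H/(h^{1/3}\delta^{2/3})$ |
| $\ge4$ | $\ge8$ | $1+H/(\delta L^{1/d})$ |

For fixed $L$, the bound of [19] is $O((H/h)^2)$ in every row.

Second, the gain depends on the traces of neighboring eigenvectors matching. For every fixed $L$ and $\beta\in(0,1]$, a medium with the two values $1$ and $1+\beta$ gives the order $H/h$ regardless of the overlap, once $H/h$ and the number of subdomains are large (Theorem 4.7).

Third, no other communication-free construction does better in the worst case (Theorem 4.12). Suppose that each coarse element reads the permeability on $g\le\delta/h$ surrounding layers and produces $L$ basis functions in any way. Over the media with eigenvalue threshold $1/\epsilon$, where $\epsilon\ge C(H/h)^2$, the best possible guarantee has order $\epsilon/(g+1)^2$. Thus overlap beyond the layers read by the coarse space does not improve the guarantee. If the basis functions are supported where the permeability is read, we need $L\le c(H/h)^{d-1}$, and this range is sharp. For arbitrary supports we need $L\le cH^2(H/h)^{(d-1)/2}$ on the unit cube.

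The closest work to the third result is that of Ye [18], from whom we take the notion of a rule with limited visibility. Ye proves an order-one lower bound for the Galerkin error of multiscale spaces of fixed local dimension, using media that agree on a patch and so share one local space. Our proof for locally supported functions uses the same principle. For arbitrary supports there is no common local space, and we use a rank argument in the style of communication complexity [11]. The media in that argument resemble the pipe networks of [5]. That a local eigenproblem cannot detect channels joined outside its domain has been observed before [1, 9]. The matching upper bound is the known device of polynomial prolongator smoothing [3, 4].

Section 2 fixes the discretization and the preconditioner, and Section 3 describes the coarse spaces. Section 4 contains the analysis, and Section 5 concludes.

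## 2. Preliminaries

### 2.1. The model problem and its discretization

We consider $-\operatorname{div}(\kappa\nabla p)=f$ in $(0,1)^d$, $d\in\{2,3\}$, with the no-flux boundary condition. Put $M=1/H$ and $n=H/h$. We identify the fine cells with the points $\tau$ of $\Omega=\{0,\dots,Mn-1\}^d$. The coarse elements are
$$K_i=ni+\{0,\dots,n-1\}^d,\qquad i\in\{0,\dots,M-1\}^d .$$
The permeability has a value $\kappa_\tau>0$ on each cell. The pressure space $W_h=\mathbb R^\Omega$ carries the Euclidean norm $\|\cdot\|$.

As in [19], we use the lowest-order Raviart–Thomas method with velocity elimination. After division by $h^{d-2}$, the pressure matrix $\mathsf A$ has the quadratic form
$$a(u)=a(u,u)=\sum_e\kappa_e[u]_e^2 .$$
Here $e$ runs over the interior fine faces, $[u]_e$ is the jump across $e$, and $\kappa_e$ is the harmonic average over the two cells $\tau,\tau'$ at $e$. In particular,
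$$\min(\kappa_\tau,\kappa_{\tau'})\le\kappa_e\le2\min(\kappa_\tau,\kappa_{\tau'}).\tag{2.1}$$
We also put $s(u)=\sum_\tau\kappa_\tau u_\tau^2$. The forms $a_i$ and $s_i$ are the same sums over the faces interior to $K_i$ and over the cells of $K_i$.

The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $d$, unless we say otherwise. Let $\nabla u$ be the vector of all jumps of $u$, and $\nabla_Hu$ the vector of the jumps interior to coarse elements. Let $\Gamma$ be the set of cells that have a face on an interior coarse face, and let $\|\cdot\|_\Gamma$ be the Euclidean norm on $\Gamma$. Averaging the inequality $w_0^2\le2w_j^2+2j\sum_{l<j}(w_{l+1}-w_l)^2$ over $0\le j<\lceil\rho\rceil$ on each normal line gives the trace inequality
$$\|w\|_\Gamma^2\lesssim\rho^{-1}\|w\|^2+\rho\|\nabla_Hw\|^2,\qquad1\le\rho\le n.\tag{2.2}$$

### 2.2. Two-level overlapping preconditioners

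The oversampled element $K_i^m$ consists of the cells within $\ell^\infty$-distance $m$ of $K_i$, so that $\delta=mh$. The following assumption is in force throughout.

**Assumption A.** We have $M\ge4$, $n\ge20$ and $1\le m\le n/4$.

The local matrix $\mathsf A_i$ of [19] discretizes the problem on $K_i^m$ with zero pressure on the *inner boundary*, meaning the part of $\partial K_i^m$ inside the domain. Its quadratic form is
$$b_i(w)=\sum_{e\text{ interior to }K_i^m}\kappa_e[w]_e^2+\sum_{e\text{ on the inner boundary}}2\kappa_{\tau(e)}w_{\tau(e)}^2,$$
where $\tau(e)$ is the cell of $K_i^m$ at $e$. Local functions are extended by zero.

Let $\mathsf R_i$ be the restriction to $K_i^m$, let the columns of $\mathsf R_0^\intercal$ span a coarse space $W^{\rm c}$, and put $\mathsf A_0=\mathsf R_0\mathsf A\mathsf R_0^\intercal$. The preconditioner is
$$\mathsf P^{-1}=\mathsf R_0^\intercal\mathsf A_0^\dagger\mathsf R_0+\sum_i\mathsf R_i^\intercal\mathsf A_i^{-1}\mathsf R_i .$$
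We write $\operatorname{cond}(\mathsf P^{-1}\mathsf A)$ for the ratio of the extreme eigenvalues of $\mathsf P^{-1}\mathsf A$ on $W_h$ modulo constants. Adding the constants to $W^{\rm c}$ does not change this operator, so we always include them.

## 3. Communication-free coarse spaces

Let $0=\lambda_1(K_i)<\lambda_2(K_i)\le\cdots$ be the eigenvalues of
$$a_i(\Phi,q)=\lambda\,s_i(\Phi,q)\qquad\text{for all }q\in\mathbb R^{K_i}.\tag{3.1}$$
The first $L$ eigenvectors span $W^{\rm c}(K_i)$, and the *spectral coarse space* is the direct sum of these spaces. If $\lambda_L=\lambda_{L+1}$, we make the same choice on all elements that carry the same coefficient. This is the space implemented in [19]. Its main theorem, applied with the weight $8d\kappa/h^2$, gives $\operatorname{cond}(\mathsf P^{-1}\mathsf A)\lesssim1+\epsilon$ under the following assumption.

**Assumption B.** For every $i$, $\lambda_{L+1}(K_i)\ge1/\epsilon$.

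**The homogeneous medium.** For $0\le j<n$, let $\phi_j$ be the normalized multiple of $\cos(\pi j(x+\frac12)/n)$ on $\{0,\dots,n-1\}$. Its one-dimensional eigenvalue is
$$\mu_j=4\sin^2\frac{\pi j}{2n}\in\Big[\frac{4j^2}{n^2},\frac{\pi^2j^2}{n^2}\Big].$$
For $\kappa\equiv1$, the products $\phi_{j_1}\otimes\cdots\otimes\phi_{j_d}$ solve (3.1) with eigenvalue $\mu_{j_1}+\dots+\mu_{j_d}$. Let $\mathcal P_k$ be the span of the products with all indices at most $k$.

For $S\subset\{1,\dots,d\}$, let $\Phi_S$ be the product with $\phi_1$ in the directions of $S$ and $\phi_0$ in the others. Since $\mu_2>3\mu_1$, these are the first $2^d$ eigenvectors. For $L<2^d$, define $r\in\{0,\dots,d-1\}$ by
$$\sum_{j\le r}\binom dj\le L<\sum_{j\le r+1}\binom dj .\tag{3.2}$$
Then $W^{\rm c}(K_i)$ is spanned by the $\Phi_S$ with $|S|\le r$ and a proper subspace of $\operatorname{span}\{\Phi_S:|S|=r+1\}$.

For $L\ge2^d$, let $k\in[1,n-1]$ be the largest integer with $\mathcal P_k\subset W^{\rm c}(K_i)$. If $k<n-1$, every retained eigenvalue is at most $d\mu_{k+1}$, so every retained index is at most $\frac\pi2\sqrt d\,(k+1)\le6k$. In all cases,
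$$\mathcal P_k\subset W^{\rm c}(K_i)\subset\mathcal P_{6k},\qquad k\asymp L^{1/d}.\tag{3.3}$$

**The layered medium.** Let $n$ be even and $0<\beta\le1$. On each $K_i$ with $i_1$ odd, put $\kappa=1+\beta$ on the upper half in the second coordinate. Put $\kappa=1$ everywhere else.

On a layered element, (3.1) still separates. The eigenvectors in the second coordinate are $\phi_j$ for even $j$ and $\phi_j/\kappa$ for odd $j$, with the same eigenvalues $\mu_j$. Indeed, for even $j$ no flux crosses the middle face. For odd $j$, let $\pm\alpha$ be the values of $\phi_j$ next to that face. The flux of $\phi_j/\kappa$ across it is
$$\frac{2(1+\beta)}{2+\beta}\Big(\alpha+\frac{\alpha}{1+\beta}\Big)=2\alpha .$$
Thus $\phi_j/\kappa$ has, on every face, the flux that $\phi_j$ has in the homogeneous medium.

**General constructions.** We adapt the information model of [18], without its restriction on supports.

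**Definition 3.1.** A *rule of visibility $g$ and size $L$* assigns to each $\kappa$ and $i$ a subspace $W_i(\kappa)\subset W_h$ of dimension at most $L$, which depends on $\kappa$ only through its restriction to $K_i^g$. Its coarse space is $W^{\rm c}=\operatorname{span}\{1\}+\sum_iW_i(\kappa)$. The rule is *locally supported* if the functions in $W_i(\kappa)$ always vanish outside $K_i^g$.

A rule may depend on $i,n,M,m$ and $\epsilon$, and its cost is not limited. We call it *communication-free* if $g=0$. The spectral coarse space comes from a locally supported rule with $g=0$.

## 4. Analysis

The local solvers enter the analysis through the quadratic form
$$b(w)=\min\Big\{\sum_ib_i(w_i):\ w=\sum_iw_i,\ \operatorname{supp}w_i\subset K_i^m\Big\}.$$
The first two lemmas put standard Schwarz estimates into a two-sided form.

**Lemma 4.1.** *For every $\kappa$ and every coarse space, $a(w)\le2^db(w)$ for all $w$, and*
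$$\operatorname{cond}(\mathsf P^{-1}\mathsf A)\asymp1+\max_{a(u)>0}\ \min_{v\in W^{\rm c}}\frac{b(u-v)}{a(u)} .$$

*Proof.* By (2.1), $a(w_i)\le b_i(w_i)$. The two cells at a face meet at most $2^d$ oversampled elements, which gives the first claim.

The additive Schwarz identity [16, Lemma 2.5], applied on $W_h$ modulo constants, states that
$$a\big((\mathsf P^{-1}\mathsf A)^{-1}u,u\big)=\min_{v\in W^{\rm c}}\{a(v)+b(u-v)\}.$$
By the first claim and the triangle inequality, $a(v)+b(u-v)\asymp a(u)+b(u-v)$. This determines the order of the smallest eigenvalue and bounds the largest by a constant. The largest is at least $1$, because the indicator $u$ of a cell of $K_i$ satisfies $b(u)\le b_i(u)=a(u)$. ∎

**Lemma 4.2.** *For every $\kappa$, we have $b(w)\lesssim a(w)+m^{-2}s(w)$. If $1\le\kappa\le2$, then*
$$b(w)\asymp a(w)+m^{-1}\|w\|_\Gamma^2 .\tag{4.1}$$

*Proof.* In one dimension, number the cells so that an interface lies between $x=0$ and $x=1$. Use the ramp $(x+m)/(2m+1)$, truncated to $[0,1]$, and its complement. Tensor products give a partition of unity $\chi_i$ supported in $K_i^m$. Its jumps are at most $1/m$, and so are its values on the cells at the inner boundary.

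Take $w_i=\chi_iw$. The identity $[\chi_iw]_e=\chi_{i,\tau}[w]_e+[\chi_i]_ew_{\tau'}$ and (2.1) give
$$b(w)\lesssim a(w)+m^{-2}\sum\nolimits'\kappa_\tau w_\tau^2,$$
where the sum runs over the cells within $m$ steps of $\Gamma$ in a normal direction. This proves the first claim. For $1\le\kappa\le2$, summation along normal lines bounds the sum by $C(m\|w\|_\Gamma^2+m^2a(w))$.

Conversely, let $w=\sum_iw_i$ be any decomposition. A cell of $\Gamma\cap K_i^m$ is adjacent to an interior hyperplane bounding $K_i$. Moving outward, normal to that hyperplane, we reach the inner boundary within $m+1$ steps. The Cauchy–Schwarz inequality on these segments gives $\|w_i\|_\Gamma^2\lesssim m\,b_i(w_i)$. Summing over $i$ and using Lemma 4.1 proves (4.1). ∎

### 4.1. The homogeneous medium

We first show that piecewise cosine polynomials can approximate a function without any jump at the interfaces.

**Lemma 4.3.** *In one dimension, for $1\le k<n$, there is a linear map $Q$ on $\mathbb R^{Mn}$ such that $Qu$ lies in $\operatorname{span}\{\phi_0,\dots,\phi_k\}$ on each coarse interval and*
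$$\|Qu\|\lesssim\|u\|,\qquad\|\nabla Qu\|\lesssim\|\nabla u\|,\qquad\|u-Qu\|\lesssim\frac nk\|\nabla u\| .$$

*Proof.* Let $\Pi$ be the orthogonal projection onto that span on each interval. Expansion in the $\phi_j$ shows that $\|u-\Pi u\|\le(n/k)\|\nabla u\|$, and that $\|\nabla_H\Pi u\|$ and $\|\nabla_H(u-\Pi u)\|$ are at most $\|\nabla u\|$.

Let $J_p$ be the jump of $\Pi u$ at the interface $p$, taken as the right value minus the left value. The bound $\phi_j^2\le2/n$, and (2.2) applied to $u-\Pi u$ with $\rho=n/k$, give respectively
$$\sum_pJ_p^2\lesssim\frac kn\|u\|^2,\qquad\sum_pJ_p^2\lesssim\frac nk\|\nabla u\|^2 .\tag{4.2}$$

Form the function $\sum_j\phi_j(0)\phi_j\big/\sum_j\phi_j(0)^2$ once with the even and once with the odd indices $j\le k$. Let $\zeta$ be the average of the two. Since $\phi_j(n-1)=(-1)^j\phi_j(0)$, we have $\zeta(0)=1$ and $\zeta(n-1)=0$. Since $\phi_j(0)^2\ge1/n$ for $j\le n/2$,
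$$\|\zeta\|^2\lesssim n/k,\qquad\|\nabla_H\zeta\|^2\le\mu_k\|\zeta\|^2\lesssim k/n .\tag{4.3}$$

Put $Qu=\Pi u-\sum_pJ_p\zeta_p$, where $\zeta_p$ is the copy of $\zeta$ on the interval to the right of $p$. Then $Qu$ has no jumps at the interfaces, and (4.2) and (4.3) give the three estimates. ∎

**Lemma 4.4.** *Let $\kappa\equiv1$, and let $W^{\rm c}$ be the spectral coarse space. For every $u$,*
$$\min_{v\in W^{\rm c}}b(u-v)\lesssim a(u)\cdot\begin{cases}1+n/(mL^{1/d}),&L\ge2^d,\\ n\,m^{-r/(r+1)},&L<2^d.\end{cases}$$

*Proof.* Let $\mathbf Q=Q\otimes\cdots\otimes Q$. Lemma 4.3, applied in one direction at a time, gives $a(\mathbf Qu)\lesssim a(u)$ and $\|u-\mathbf Qu\|^2\lesssim(n/k)^2a(u)$. By (2.2) and (4.1),
$$b(u-\mathbf Qu)\lesssim\Big(1+\frac n{km}\Big)a(u).\tag{4.4}$$
Together with (3.3), this settles the case $L\ge2^d$.

For $L<2^d$, take $k=1$ and write $Q=E+O$, where $Eu$ is piecewise constant and $Ou$ is piecewise a multiple of $\phi_1$. Both maps are bounded, and $\|Ou\|\le\mu_1^{-1/2}\|\nabla Qu\|\lesssim n\|\nabla u\|$. We have $\mathbf Q=\sum_SQ_S$, where $Q_S$ applies $O$ in the directions of $S$ and $E$ in the others.

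Let $0<\theta\le1$. Split $u=u'+u''$, where $u'$ is the spectral component of $u$ for the eigenvalues of $\mathsf A$ that are at most $(\theta/n)^2$. Put
$$v=\sum_{|S|\le r}Q_Su'\in W^{\rm c},\qquad y=\sum_{|S|>r}Q_Su',$$
so that $u-v=u''+(u'-\mathbf Qu')+y$. Since $\|u''\|^2\le(n/\theta)^2a(u)$, the estimates (2.2), (4.1) and (4.4) give
$$b(u'')+b(u'-\mathbf Qu')\lesssim\frac n{m\theta^2}\,a(u).$$

The matrix $\mathsf A$ is the sum of the commuting positive semidefinite one-dimensional Laplacians $\Delta_1,\dots,\Delta_d$. For $|S|>r$, choose $S'\subset S$ with $r+1$ elements. Tensorizing the bounds on $E$ and $O$ gives
$$\|Q_Su'\|^2\lesssim n^{2r+2}\,u'\cdot\prod_{j\in S'}\Delta_j\,u'\le n^2\theta^{2r}a(u).$$
The function $y$ lies in $\mathcal P_1$ on each element, so $\|\nabla_Hy\|\lesssim\|y\|/n$. Therefore
$$b(y)\lesssim\|\nabla_Hy\|^2+\|y\|_\Gamma^2\lesssim n^{-1}\|y\|^2\lesssim n\theta^{2r}a(u).$$
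The choice $\theta^2=m^{-1/(r+1)}$ completes the proof. ∎

The lower bounds come from relations among the corner values of coarse functions. For $\sigma\in\{0,1\}^d$, let $v_i^\sigma$ be the value of $v$ on the corner cell $ni+(n-1)\sigma$ of $K_i$. We write $\sigma^S=\prod_{j\in S}\sigma_j$.

**Lemma 4.5.** *Let $1\le\kappa\le2$ and $0\le r<d$. Suppose that a coarse space $W^{\rm c}$ has the following properties.*

*(a) On each interior coarse face $F$, the traces of $W^{\rm c}$ from both sides lie in a linear space on which $\max_F|f|^2\le C_1n^{1-d}\sum_Ff^2$.*

*(b) There are numbers $\ell_\sigma\in[-2,2]$ with $\sum_\sigma\ell_\sigma\sigma^S=0$ for $|S|\le r$ and $|\sum_\sigma\ell_\sigma\sigma^{S_0}|\ge\frac12$ for some $S_0$ of size $r+1$, such that*
$$\sum_{i:\,i_1\ge1}\Big|\sum_\sigma\ell_\sigma v_i^\sigma\Big|^2\le C_1n^{1-d}a(v)\qquad\text{for all }v\in W^{\rm c}.$$

*Then there are $c,R_0>0$, depending only on $d$ and $C_1$, such that $\operatorname{cond}(\mathsf P^{-1}\mathsf A)\ge c\,n\,m^{-r/(r+1)}$ whenever $M\ge R_0m^{1/(2r+2)}$.*

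*Proof.* Constants in this proof may depend on $C_1$. Put $R=\lfloor R_0m^{1/(2r+2)}\rfloor\le M$, with $R_0\ge12$ large. Fix a smooth nonzero $\psi\ge0$ supported in $[\frac13,\frac23]^d$. Fix also $U\in C_c^\infty((0,1)^d)$ equal to $\prod_{j\in S_0}x_j$ on $[\frac14,\frac34]^d$. The test function $u_\tau=U(\tau/(nR))$ satisfies $a(u)\lesssim(nR)^{d-2}$.

Let $v\in W^{\rm c}$. Put $\psi_i=\psi(i/R)$. For $i\in\mathcal I=\{1,\dots,R-1\}^d$, put $\bar u_i=u_{ni}$ and $\bar v_i=v_{ni}$. For an array $z$, write $(\ell z)_i=\sum_\sigma\ell_\sigma z_{i+\sigma}$.

The cells $ni+(n-1)\sigma$ and $n(i+\sigma)$ are joined by at most $d$ steps, each crossing a coarse face. We apply (a) to the jumps of $v$ across these faces and combine the result with (b). This gives
$$\sum_{\psi_i\ne0}|(\ell\bar v)_i|^2\lesssim n^{1-d}a(v).$$

Since $\sigma_j^2=\sigma_j$, the stencil $\ell$ annihilates all polynomials of degree at most $r$. Hence $(\ell\bar u)_i=R^{-r-1}\sum_\sigma\ell_\sigma\sigma^{S_0}$ wherever $\psi_i\ne0$. By Taylor's theorem, $|\sum_\sigma\ell_\sigma\psi_{i-\sigma}|\lesssim R^{-r-1}$. Summation by parts now gives
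$$\begin{aligned}R^{d-r-1}\lesssim\Big|\sum_i\psi_i(\ell\bar u)_i\Big|&\le\Big|\sum_i\psi_i(\ell\bar v)_i\Big|+\Big|\sum_{i\in\mathcal I}(\bar u_i-\bar v_i)\sum_\sigma\ell_\sigma\psi_{i-\sigma}\Big|\\&\lesssim R^{d/2}\big(n^{1-d}a(v)\big)^{1/2}+R^{d/2-r-1}\|\bar u-\bar v\|_{\mathcal I}.\end{aligned}$$

For $i\in\mathcal I$, let $F_i\subset\Gamma$ be the layer $\tau_1=ni_1$ of $K_i$. The oscillation of $u$ on $F_i$ is $O(1/R)$. Property (a), applied to $v-\bar u_i$, gives
$$|\bar u_i-\bar v_i|^2\lesssim n^{1-d}\sum_{F_i}(u-v)^2+R^{-2}.$$
Combining the last two displays, we find
$$R^d\lesssim n^{1-d}\big(R^{2r+2}a(v)+\|u-v\|_\Gamma^2\big)+R^{d-2}.$$

Fix $R_0$ so large that the last term can be absorbed. Then $R^{2r+2}\asymp m$, and (4.1) gives $n^{d-1}R^d\lesssim m\,(a(u)+b(u-v))$. Consequently
$$1+\frac{b(u-v)}{a(u)}\gtrsim\frac{nR^2}m\asymp n\,m^{-r/(r+1)}.$$
The claim follows from Lemma 4.1. ∎

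These lemmas determine the condition number in all three parameters $n$, $m$ and $L$.

**Theorem 4.6.** *Let Assumption A hold, let $\kappa\equiv1$, and use the spectral coarse space. If $2^d\le L\le n^d$, then*
$$\operatorname{cond}(\mathsf P^{-1}\mathsf A)\asymp1+\frac n{mL^{1/d}} .$$
*If $L<2^d$, $r$ is given by (3.2), and $M\ge R_0m^{1/(2r+2)}$ for a suitable $R_0=R_0(d)$, then*
$$\operatorname{cond}(\mathsf P^{-1}\mathsf A)\asymp\frac n{m^{r/(r+1)}} .$$

*Proof.* The upper bounds follow from Lemmas 4.1 and 4.4.

Let $L\ge2^d$, with $k$ as in (3.3). If $6k+1\ge n$, the claimed order is $1$ and nothing remains to be proved. Otherwise, take
$$u_\tau=\max\Big\{0,\,1-\frac kn|\tau_1-n|\Big\}\cos\frac{\pi(6k+1)(\tau_2+\frac12)}n .$$
Then $a(u)\lesssim(Mn)^{d-1}k/n$. On the layer $\tau_1=n$, this function is orthogonal to every $v\in W^{\rm c}$, so $\|u-v\|_\Gamma^2\ge(Mn)^{d-1}/2$. Lemma 4.1 and (4.1) give the lower bound.

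Let $L<2^d$. The traces of $\mathcal P_1$ are spanned by $2^{d-1}$ orthonormal functions bounded by $(2/n)^{(d-1)/2}$, so (a) of Lemma 4.5 holds. Choose a unit vector $(\gamma_S)_{|S|=r+1}$ such that $\sum_S\gamma_S\Phi_S$ is orthogonal to $W^{\rm c}(K_i)$. The same vector serves for all $i$. Put
$$\omega_S(\sigma)=\prod_{j\in S}(-1)^{\sigma_j},\qquad\ell_\sigma=\sum_{|S|=r+1}\gamma_S\,\omega_S(\sigma).$$

The corner values of $\Phi_S$ are $\omega_S$ times a factor that depends only on $|S|$. The $\omega_S$ are orthogonal, so $\sum_\sigma\ell_\sigma v_i^\sigma=0$ for all $v\in W^{\rm c}$. The sum $\sum_\sigma\omega_S(\sigma)\sigma^{S'}$ vanishes unless $S\subset S'$, and it equals $\pm2^{d-|S|}$ for $S'=S$. There are at most three coefficients $\gamma_S$, so $|\ell_\sigma|\le\sqrt3$ and some $|\gamma_{S_0}|\ge1/\sqrt3$. Thus (b) holds, and Lemma 4.5 applies. ∎

### 4.2. The layered medium

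In the layered medium, the odd modes on the two sides of a face no longer match. This removes the gain for every fixed $L$.

**Theorem 4.7.** *Let Assumption A hold, and use the spectral coarse space in the layered medium. For every $L\ge1$ and $\beta\in(0,1]$, there are $c,C_0>0$, depending only on $d$, $L$ and $\beta$, such that*
$$c\,n\le\operatorname{cond}(\mathsf P^{-1}\mathsf A)\lesssim n$$
*for all even $n\ge C_0$ and all $M\ge C_0\sqrt m$.*

*Proof.* For the upper bound, let $v$ consist of the elementwise means of $u$. The Poincaré inequality, (2.2) and (4.1) give
$$b(u-v)\lesssim\|\nabla_Hu\|^2+\|u-v\|_\Gamma^2\lesssim n\,a(u).$$

For the lower bound, we check Lemma 4.5 with $r=0$. Let $n>L$. Since $\lambda_L\le\mu_{L-1}$, the retained eigenvectors involve only indices below $L$. Call a function on a face a *cosine polynomial* if it is a combination of products of the $\phi_j$ with $j<L$.

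After rescaling, the cosine polynomials are the samples of a fixed finite-dimensional space of analytic functions on $[0,1]^{d-1}$. The $L^2$ norm on a half of this cube is a norm on that space, and the Gram matrices of the midpoint rule converge to its Gram matrix. Hence, for $n$ large in terms of $L$ and for either half $F'$ of a face $F$,
$$\max_F|f|^2\le C(L)\,n^{1-d}\sum_{F'}f^2.\tag{4.5}$$
Every trace of a coarse function is a cosine polynomial on each half of the face. This proves (a).

Let $i_1\ge1$, and let $F$ be the face between $K_i$ and $K_{i-e_1}$. One of these elements is homogeneous and the other is layered. The two traces of $v\in W^{\rm c}$ are therefore $f_{\rm e}+f_{\rm o}$ and $\tilde f_{\rm e}+\tilde f_{\rm o}/\kappa$. The four functions are cosine polynomials, even or odd about the middle of the second coordinate as indicated. Up to sign, the jumps on the lower and upper halves of $F$ are the restrictions of
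$$q_-=\tilde f_{\rm e}-f_{\rm e}+\tilde f_{\rm o}-f_{\rm o},\qquad q_+=q_--\frac\beta{1+\beta}\tilde f_{\rm o}.$$

By (4.5), both $q_-^2$ and $q_+^2$ are at most $C(L)n^{1-d}\sum_F[v]^2$ on all of $F$. The difference $q_--q_+$ then controls $\tilde f_{\rm o}$, and the odd part of $q_-$ controls $\tilde f_{\rm o}-f_{\rm o}$. Even functions take equal values at the corners $0$ and $e_2$, so
$$|v_i^{e_2}-v_i^0|^2\lesssim C(L)\beta^{-2}n^{1-d}\sum_F[v]^2 .$$
Summing over $i$ gives (b), with $\ell_{e_2}=1$, $\ell_0=-1$ and all other $\ell_\sigma$ zero. ∎

### 4.3. Arbitrary media and arbitrary rules

We begin with the upper bound, which follows the smoothing argument of [3, 4]. Let $\mathsf T=(8d)^{-1}\operatorname{diag}(\kappa)^{-1}\mathsf A$. This matrix is self-adjoint with respect to $s$, and (2.1) places its spectrum in $[0,1]$. Define the polynomial $p_g$ of degree $g$ by
$$p_g(\sin^2\vartheta)=\frac{\sin((2g+1)\vartheta)}{(2g+1)\sin\vartheta}=\frac1{2g+1}\sum_{|j|\le g}\cos(2j\vartheta).$$
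The two expressions show that, for $0\le\lambda\le1$,
$$|p_g(\lambda)|\le1,\qquad\lambda\,p_g(\lambda)^2\le(2g+1)^{-2},\qquad(1-p_g(\lambda))^2\le\pi^2g^2\lambda.\tag{4.6}$$

**Lemma 4.8.** *Let $Z\subset W_h$ be a subspace that contains the constants and satisfies $\min_{z\in Z}s(u-z)\le\eta\,a(u)$ for all $u$. For $0\le g\le m$, the coarse space $p_g(\mathsf T)Z$ gives $\operatorname{cond}(\mathsf P^{-1}\mathsf A)\lesssim1+\eta/(g+1)^2$.*

*Proof.* Let $z$ be the minimizer, and put
$$w=u-p_g(\mathsf T)z=(1-p_g(\mathsf T))u+p_g(\mathsf T)(u-z).$$
By (4.6), $a(w)\lesssim(1+\eta/(g+1)^2)a(u)$ and $s(w)\lesssim(g^2+\eta)a(u)$. Since $m\ge(g+1)/2$, Lemmas 4.1 and 4.2 give the claim. ∎

We now construct the media for the lower bound. Fix $0\le g\le m$ and $t\ge n^2$. Put $G=g+1$, so that $G+4\le n/2$. We use the coordinate $\xi=\tau_1-2n+1$. The *left* elements, with $i_1\le1$, occupy $\xi\le0$, and the *right* elements occupy $\xi\ge1$. Put $\kappa=t^2$ on the two reservoirs
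$$B_0=\{\xi\le-G-4\},\qquad B_1=\{\xi\ge G+4\}.$$

The remaining cells form the *wall*. In each transverse direction, cut every coarse interval into pieces of $8$ to $15$ cells. This divides the wall into $N\asymp(Mn)^{d-1}$ tubes of bounded cross-section. In each tube, label the cells by $(\xi,\rho)$, where $\rho=0,1,\dots$ counts rows in the second coordinate. If $d=3$, only the second layer of the tube in the third coordinate is labeled.

Given $x,y\in\{0,1\}^N$, put $\kappa=t$ on the following *channel cells* of tube $j$:

- the left supply $(\xi,1)$, for $-G-3\le\xi\le G$;
- the right supply $(\xi,5)$, for $1\le\xi\le G+3$;
- the middle channel $(\xi,3)$, for $|\xi|\le G$;
- the output cell $o_j=(-G-2,3)$;
- the left switch, which is $(-G-1,3)$ if $x_j=1$ and $(-G-2,2)$ if $x_j=0$;
- the right switch, which is $(G,4)$ if $y_j=1$ and $(G,2)$ if $y_j=0$.

Put $\kappa=1$ on the rest of the wall, and call the resulting medium $\kappa^{x,y}$.

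```
   xi =     -6 -5 -4 -3 -2 -1  0 | 1  2  3  4  5  6
row 5   B0   .  .  .  .  .  .  . | #  #  #  #  #  #   B1
row 4   B0   .  .  .  .  .  .  . | .  . y1  .  .  .   B1
row 3   B0   .  o x1  #  #  #  # | #  #  #  .  .  .   B1
row 2   B0   . x0  .  .  .  .  . | .  . y0  .  .  .   B1
row 1   B0   #  #  #  #  #  #  # | #  #  #  .  .  .   B1
```

*Figure 1. A tube for $g=2$. The vertical line is the coarse interface. One of the cells x0, x1 and one of the cells y0, y1 is a channel cell.*

The left elements see only $\xi\le g$, so their spaces do not depend on $y$. The right elements see only $\xi\ge1-g$, so their spaces do not depend on $x$.

Every channel cell $\tau$ is joined to exactly one reservoir by a path of $O(G)$ channel cells in its tube. The path ends at a cell $f(\tau)\in\{(-G-4,1),(G+4,5)\}$, which we call its *foot*. By (2.1),
$$t\,|w_\tau-w_{f(\tau)}|^2\lesssim G\sum_{e\text{ on the path}}\kappa_e[w]_e^2 .\tag{4.7}$$
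The output $o_j$ is joined to $B_1$ exactly when $x_jy_j=1$.

**Lemma 4.9.** *For every $\kappa^{x,y}$, we have $\lambda_2(K_i)\gtrsim1/t$ for all $i$. Moreover, there is a space $Z$ of dimension $M^d$, containing the constants, with $\min_{z\in Z}s(u-z)\lesssim n^2a(u)$ for all $u$.*

*Proof.* The set $D_i=K_i\cap(B_0\cup B_1)$ is a box with sides between $n/2$ and $n$. Let $c_i$ be the mean of $u$ over $D_i$. The Poincaré and trace inequalities on this box give
$$t^2\sum_{D_i}(u-c_i)^2+nt^2\sum_{\text{feet in }K_i}(u-c_i)^2\lesssim n^2a_i(u).\tag{4.8}$$

A tube has $O(G)$ channel cells, and $G\le n$. Hence (4.7) and (4.8) give, for any set $\mathcal C$ of channel cells with feet in $K_i$,
$$t\sum_{\mathcal C}(u-c_i)^2\lesssim n^2\big(a_i(u)+a_{\mathcal C}(u)\big),\tag{4.9}$$
where $a_{\mathcal C}$ is the energy on the union of their paths.

Suppose that $K_i$ meets the wall. Take for $\mathcal C$ the cells of $K_i$ on the supplies that start from $D_i$. Their paths stay in $K_i$, so $a_{\mathcal C}\le a_i$. Every wall cell of $K_i$ is joined to $\mathcal C$ by $O(1)$ steps within a cross-section of its tube, and $\kappa_e\ge1$ on every face. Therefore
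$$\sum_{K_i\setminus D_i}(u-c_i)^2\lesssim(1+n^2/t)\,a_i(u)\lesssim a_i(u).\tag{4.10}$$
Since $\kappa\le t$ in the wall, (4.8) and (4.10) yield $s_i(u-c_i)\lesssim t\,a_i(u)$. This is the first claim.

For the second, assign each channel cell to the element that contains its foot, and every other cell to its own element. Let $Z$ be spanned by the indicators of the resulting $M^d$ sets, and let $z$ equal $c_i$ on the $i$-th set. The contributions to $s(u-z)$ of the reservoirs, the channels and the remaining cells are bounded by (4.8), (4.9) and (4.10), respectively. Each tube meets only two elements, so the bounds sum to $Cn^2a(u)$. ∎

The next lemma shows that errors at the outputs are expensive for the local solvers, however large $m\le n/4$ is.

**Lemma 4.10.** *For every $\kappa^{x,y}$ and every $w$, we have $\sum_jw_{o_j}^2\lesssim(G/t)\,b(w)$.*

*Proof.* Let $w=\sum_iw_i$ be a decomposition that attains $b(w)$. All feet satisfy $|\xi|\le n/2$, so $K_i^m$ can contain a foot only if $i_1\in\{1,2\}$.

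From such a foot, move away from the wall in the first coordinate until $\partial K_i^m$ is reached. This takes at most $2n$ steps and stays in a reservoir. Since $M\ge4$, the segment ends on the inner boundary. Different feet use disjoint segments, so
$$t^2\sum_{\text{feet}}w_i^2\le2n\,b_i(w_i).$$
Each cell lies in at most $2^d$ oversampled elements, and hence $\sum_{\text{feet}}w^2\lesssim nt^{-2}b(w)$. By (4.7) and Lemma 4.1,
$$\sum_jw_{o_j}^2\lesssim\frac Gt\,a(w)+\frac n{t^2}\,b(w)\lesssim\frac Gt\,b(w).\qquad∎$$

It remains to show that a rule cannot reproduce the products $x_jy_j$ at the outputs.

**Lemma 4.11.** *There is $c=c(d)>0$ with the following property. Consider a rule of visibility $g$ and size $L\ge1$, and suppose that*
$$\text{the rule is locally supported and }L\le c\,n^{d-1},\quad\text{or}\quad L\le c\,M^{-2}n^{(d-1)/2}.\tag{4.11}$$
*Then there are $x,y$ such that every $v$ in the coarse space of $\kappa^{x,y}$ satisfies $\sum_j(x_jy_j-v_{o_j})^2\ge N/128$.*

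*Proof.* Let $k$ be the largest power of two with $k^2\le N$. For small $c$, either condition in (4.11) forces $n$ to be so large that $k\ge8$. We use $k^2$ of the tubes, indexed by pairs, and set $x_j=y_j=0$ in the others.

Let $\mathsf H$ be a Hadamard matrix of order $k$, and $\mathsf J$ the matrix of ones. The matrix $\mathsf X=(\mathsf J+\mathsf H)/2$ has columns $X_1,\dots,X_k\in\{0,1\}^k$. The Kronecker product $\mathsf X\otimes\mathsf X$ differs from $\frac14\mathsf H\otimes\mathsf H$ by a matrix of rank at most $2k$. All singular values of $\mathsf H\otimes\mathsf H$ equal $k$. By the Eckart–Young theorem, every subspace $Y\subset\mathbb R^{k^2}$ with $\dim Y\le k^2/4$ satisfies
$$\sum_{\alpha,\alpha'}\operatorname{dist}(X_\alpha\otimes X_{\alpha'},Y)^2\ge(k^2-2k-\dim Y)\frac{k^2}{16}\ge\frac{k^4}{32}.$$
Some term of this sum is then at least $k^2/32\ge N/128$. It is thus enough to find $k^2$ media whose vectors $(x_jy_j)_j$ are the $X_\alpha\otimes X_{\alpha'}$, and whose coarse spaces, restricted to the outputs, all lie in one such $Y$.

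In the first case of (4.11), take $x=\mathbf 1\otimes\mathbf 1$ and $y=X_\alpha\otimes X_{\alpha'}$. Only the spaces with $i_1=1$ can be nonzero at the outputs, and they do not depend on $y$. Their restrictions and the constants span a space $Y$ with
$$\dim Y\le1+M^{d-1}L\le1+c\,(Mn)^{d-1}.$$

In the second case, take $x=X_\alpha\otimes\mathbf 1$ and $y=\mathbf 1\otimes X_{\alpha'}$. The space of a left element depends only on $\alpha$, and that of a right element only on $\alpha'$. Over all $k^2$ media, each element therefore produces at most $k$ different spaces. The restrictions of all these spaces and the constants span a space $Y$ with
$$\dim Y\le1+kM^dL\le1+ck\,(Mn)^{(d-1)/2},$$
where we used $d-2\le(d-1)/2$.

Since $k^2\asymp(Mn)^{d-1}$, both bounds are at most $k^2/4$ for small $c$. ∎

Lemmas 4.8–4.11 together give the optimal worst-case condition number.

**Theorem 4.12.** *There are $c,C>0$, depending only on $d$, such that the following holds under Assumption A for $0\le g\le m$, $1\le L<n^d$ and $\epsilon\ge Cn^2$.*

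*(i) Some locally supported rule of visibility $g$ and size $L$ gives*
$$\operatorname{cond}(\mathsf P^{-1}\mathsf A)\le C\frac{\epsilon}{(g+1)^2}$$
*for every medium satisfying Assumption B. For $g=0$, the spectral coarse space does so.*

*(ii) For every rule of visibility $g$ and size $L$ satisfying (4.11), there is a three-valued medium with $\lambda_2(K_i)\ge1/\epsilon$ for all $i$, and hence satisfying Assumption B, for which*
$$\operatorname{cond}(\mathsf P^{-1}\mathsf A)\ge c\frac{\epsilon}{(g+1)^2}.$$

*(iii) The medium in (ii) admits a coarse space of dimension at most $M^d$ with $\operatorname{cond}(\mathsf P^{-1}\mathsf A)\le C(n/m)^2$.*

*Proof.* Under Assumption B, the spectral coarse space $Z$ satisfies
$$\min_{z\in Z}s(u-z)\le\epsilon\sum_ia_i(u)\le\epsilon\,a(u).$$
Put $W_i(\kappa)=p_g(\mathsf T)W^{\rm c}(K_i)$. Each application of $\mathsf T$ enlarges the support by at most one layer and reads $\kappa$ only on the enlarged set. This rule is therefore locally supported and has visibility $g$. Lemma 4.8 gives (i), and $p_0=1$ gives the statement for $g=0$.

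For (ii), let $\lambda_2(K_i)\ge1/(C_2t)$ be the bound of Lemma 4.9. Take $t=\epsilon/C_2$, which is at least $n^2$ if $C\ge C_2$, and take $x,y$ from Lemma 4.11. Let $u$ be the indicator of $B_1$ together with the channel cells joined to it. Then $u_{o_j}=x_jy_j$. The function $u$ jumps only across faces of cells with $\kappa=1$, so $a(u)\lesssim GN$ by (2.1). Lemmas 4.10 and 4.11 give $b(u-v)\gtrsim tN/G$ for all $v\in W^{\rm c}$. By Lemma 4.1, $\operatorname{cond}(\mathsf P^{-1}\mathsf A)\gtrsim t/G^2$.

For (iii), apply Lemma 4.8 with degree $m$ to the space $Z$ of Lemma 4.9. ∎

**Remark 4.13.** Part (iii) shows that the loss in (ii) is caused by missing information. Take $m=\lfloor n/4\rfloor$ and $g=0$. On each of the media $\kappa^{x,y}$, one well-chosen function per element gives a bounded condition number. Yet every locally supported communication-free rule, even with $cn^{d-1}$ functions per element, has a condition number of at least $c\epsilon$ on one of them, and $\epsilon$ may be arbitrarily large.

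**Remark 4.14.** The range $L\le cn^{d-1}$ is sharp up to the constant. Let $W_i(\kappa)$ consist of the functions $w$ supported in $K_i$ with $\mathsf Aw=0$ on $K_i\setminus\Gamma$. This rule has visibility $0$ and size at most $2dn^{d-1}$. If $v\in W^{\rm c}$ agrees with $u$ on $\Gamma$, then $b(u-v)\le a(u-v)\le a(u)$. Its condition number is therefore bounded for every medium.

## 5. Conclusion

We have determined how the overlap acts together with a communication-free coarse space on uniform Cartesian meshes with $\delta\le H/4$. In a homogeneous medium with enough subdomains, the preconditioner of [19] gains a power of $\delta/h$ that rises in steps from zero to one as $L$ grows to $2^d$. For fixed $L$, an arbitrarily weak heterogeneity can remove this gain asymptotically. Under the hypotheses of Theorem 4.12, the best worst-case condition number is set by the number of layers that the coarse space reads, and the spectral space of [19] is optimal when that number is zero.

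These results concern condition numbers, and we have not proved lower bounds on iteration counts. The media in Theorem 4.12(ii) have contrast of order $\epsilon^2$, so better rules may exist for narrower classes. We do not know whether that lower bound extends to all $L\le cn^{d-1}$ when supports are unrestricted.

## References

[1] C. Alber, P. Bastian, M. Hauck, and R. Scheichl, *Optimal spectral approximation in the overlaps for generalized finite element methods*, arXiv:2507.12226, 2025.

[2] S. C. Brenner, *Lower bounds for two-level additive Schwarz preconditioners with small overlap*, SIAM J. Sci. Comput., 21 (2000), pp. 1657–1669.

[3] M. Brezina and P. Vaněk, *A black-box iterative solver based on a two-level Schwarz method*, Computing, 63 (1999), pp. 233–263.

[4] M. Brezina and P. S. Vassilevski, *Smoothed aggregation spectral element agglomeration AMG: SA-ρAMGe*, in Large-Scale Scientific Computing, Lecture Notes in Comput. Sci. 7116, Springer, 2012.

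[5] H. Buhrman, S. Fehr, C. Schaffner, and F. Speelman, *The garden-hose model*, in Proceedings of Innovations in Theoretical Computer Science, ACM, 2013.

[6] M. Dryja and O. B. Widlund, *Domain decomposition algorithms with small overlap*, SIAM J. Sci. Comput., 15 (1994), pp. 604–620.

[7] X. Feng and O. A. Karakashian, *Two-level additive Schwarz methods for a discontinuous Galerkin approximation of second order elliptic problems*, SIAM J. Numer. Anal., 39 (2001), pp. 1343–1365.

[8] J. Galvis and Y. Efendiev, *Domain decomposition preconditioners for multiscale flows in high-contrast media*, Multiscale Model. Simul., 8 (2010), pp. 1461–1483.

[9] A. Heinlein, A. Klawonn, J. Knepper, and O. Rheinbach, *Adaptive GDSW coarse spaces for overlapping Schwarz methods in three dimensions*, SIAM J. Sci. Comput., 41 (2019), pp. A3045–A3072.

[10] O. A. Krzysik, B. S. Southworth, and H. Al Daas, *Two-level convergence of algebraic multigrid with overlapping smoothers and spectral coarse grids*, arXiv:2606.18404, 2026.

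[11] E. Kushilevitz and N. Nisan, *Communication Complexity*, Cambridge University Press, 1997.

[12] C. Lasser and A. Toselli, *Convergence of some two-level overlapping domain decomposition preconditioners with smoothed aggregation coarse spaces*, in Recent Developments in Domain Decomposition Methods, Springer, 2002.

[13] M. Sala, *Analysis of two-level domain decomposition preconditioners based on aggregation*, ESAIM Math. Model. Numer. Anal., 38 (2004), pp. 765–780.

[14] R. Scheichl and E. Vainikko, *Additive Schwarz with aggregation-based coarsening for elliptic problems with highly variable coefficients*, Computing, 80 (2007), pp. 319–343.

[15] N. Spillane, V. Dolean, P. Hauret, F. Nataf, C. Pechstein, and R. Scheichl, *Abstract robust coarse spaces for systems of PDEs via generalized eigenproblems in the overlaps*, Numer. Math., 126 (2014), pp. 741–770.

[16] A. Toselli and O. Widlund, *Domain Decomposition Methods: Algorithms and Theory*, Springer, 2005.

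[17] W. Xie, E. Chung, and S. Fu, *A localized multiscale hybrid Schwarz preconditioner for heterogeneous Darcy flow*, arXiv:2612.24414, 2026.

[18] C. Ye, *An order-one lower bound on the error of scalable generalized multiscale finite element space constructions*, arXiv:2607.13888, 2026.

[19] C. Ye, S. Fu, E. T. Chung, and J. Huang, *A robust two-level overlapping preconditioner for Darcy flow in high-contrast media*, arXiv:2403.19356, 2024.
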